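# A sharp threshold for global stability of SIS diffusion with indirect spreading pathways on a temporal hypergraph

Claude

*Autonomous unpublished manuscript*

**Abstract.** For SIS processes with shared resources on a hypergraph, the endemic equilibrium is known to be globally stable when the higher-order rates and the resource-to-person rates are constant and sufficiently small. We keep a constant, irreducible, supercritical pairwise layer, and allow bounded monotone higher-order terms of degree at most $d$ that have any strength and any time dependence. We prove that one endemic solution attracts every nonzero initial infection exponentially if the pairwise layer alone sustains a prevalence of at least $\xi_d=1-e^{1-1/d}/d$ at each node. On every pairwise layer that violates this condition, two periodic interaction terms and one additional resource produce two endemic periodic solutions. The constant is also optimal within the simplicial model ($\xi_2\approx0.176$) and the three-body model with resources ($\xi_3\approx0.351$), both with periodic rates. Below the threshold, an explicit bound on the higher-order terms suffices. For constant rates, $n$ scalar inequalities characterize the pairwise layers that remain globally asymptotically stable under all higher-order terms of degree $d$.

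**Key words.** SIS model, indirect transmission, temporal hypergraphs, monotone systems, global stability

**AMS subject classifications.** 05C65, 34C12, 34D23, 37N25, 92D30

## 1. Introduction

A basic question about a spreading process is whether its long-term level depends on how it was seeded. For the SIS model on a strongly connected graph it does not: above the epidemic threshold, one endemic equilibrium attracts every nonzero initial condition [11]. Analogous results hold for periodic rates [1] and for the SIWS model, in which the pathogen also travels through shared resources [14].

Group interactions change this picture. The simplicial model of [9] can be bistable. Its networked version was analyzed by Cisneros-Velarde and Bullo [4], who proved global stability of the endemic equilibrium for a sufficiently small higher-order rate. Cui, Liu, Jardón-Kojakhmetov and Cao [6] introduced the SIWS model on a directed hypergraph. Their global stability theorem (Theorem 4.6 of the arXiv version) requires a reproduction number above one, sufficiently small higher-order rates, and sufficiently small resource-to-person rates. The discrete-time result [13, Proposition 3] also assumes small higher-order rates, and the recent epidemic–opinion model [15] leaves endemic global stability open. Some restriction is needed, because several stable endemic equilibria can coexist [10].

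These works use constant rates, whereas groups form and dissolve. For temporal hypergraphs there are numerical studies [3] and extinction conditions [8]. We know of no global stability theorem for their endemic regime.

This paper determines when the smallness assumptions can be dropped altogether. Throughout, the pairwise layer is constant, irreducible and supercritical. The higher-order layer is bounded and monotone, and has a *degree* $d$. Roughly, $d$ bounds the number of infected agents behind one infection event, including those who act through a resource. The three-body model of [6] has degree 3.

The contributions and organization are as follows. Sections 2 and 3 introduce the tools and the model.

In section 4, we give a criterion for global exponential stability under time-varying higher-order terms. It contains the theorem of [6] with an explicit bound and with no smallness assumption on the resource-to-person rates. It also covers higher-order terms of any strength once the pairwise endemic prevalence is at least $\xi_d$ at every node. We prove that this condition is necessary for stability under all such layers, on every pairwise network, if one additional resource is allowed. We also prove that the constant is optimal within the models of [4] and [6] with periodic rates.

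In section 5, we give the corresponding necessary and sufficient condition for constant rates. It shows that a single hyperedge is the worst case.

In section 6, examples show that time variation can destroy global stability although every snapshot is globally stable.

Several tools are borrowed. Concavity arguments for cooperative systems are classical [16], the variable $-\log(1-x)$ was used for network epidemics in [12], and contraction in state-dependent maximum norms is developed in [5]. The monotonicity of the Newton map in section 5 is modeled on a property of positive polynomial systems [7].

## 2. Preliminaries

As in [6], a directed hyperedge has one tail, which receives the infection, and one or more heads, which transmit it jointly. A hypergraph is *temporal* if its weights depend on time. Solutions are absolutely continuous, and differential relations hold almost everywhere. We use three standard facts.

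**(P1) Comparison** [17, 18]. Let $f(t,z)$ be measurable in $t$, bounded and Lipschitz in $z$ on a box, with $f_a$ nondecreasing in $z_b$ for $b\ne a$. A subsolution and a supersolution of $\dot z=f(t,z)$ that start in order stay in order. If $f$ is autonomous and $f(z(0))\ge0$ (or $\le0$), the solution is nondecreasing (or nonincreasing). If it is also bounded, it converges to an equilibrium.

**(P2) Metzler matrices** [2, 17]. If $A$ is Metzler and $Av\ll0$ for some $v\gg0$, then $A$ is Hurwitz. If $A$ is also irreducible, then $-A^{-1}\gg0$. If $J(t)$ is continuous, irreducible and Metzler, the transition matrix of $\dot v=J(t)v$ over any positive time is entrywise positive.

**(P3) Pulses.** For the $C^1$ fields used below, the time-$\tau$ map of $\dot z=F(z)+V(z)/\tau$ converges as $\tau\to0$, uniformly on compact sets, to the time-one map of $V$. This follows by rescaling time and applying Gronwall's inequality.

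*Notation.* Vector inequalities are componentwise, and $\ll$ means strict in every component. Powers and quotients of vectors are also componentwise. We write $[a,b]$ for an order interval, $\mathbf e_j$ for a unit vector, $\mathbf 1$ for the all-ones vector, $\rho$ for the spectral radius, and $|\cdot|$ for the maximum norm. A prime denotes a derivative or Jacobian.

## 3. Model Set-up

### 3.1. Higher-order SIWS model with time-varying rates

There are $n\ge1$ populations with infected fractions $x\in[0,1]^n$, and $m\ge0$ resources with pathogen concentrations $w\ge0$. The state $z=(x,w)$ obeys

$$\dot z=-D_fz+(I-Z)\big(B_fz+H(t,z)\big),\tag{3.1}$$

where

$$D_f=\operatorname{diag}(\delta_1,\dots,\delta_{n+m})=\begin{bmatrix}D&0\\0&D_w\end{bmatrix},\quad Z=\begin{bmatrix}\operatorname{diag}(x)&0\\0&0\end{bmatrix},\quad B_f=\begin{bmatrix}B&B_w\\C_w&0\end{bmatrix}.$$

We write $H=(h_1,\dots,h_{n+m})=(H_x,H_w)$, where $H_w$ depends only on $(t,x)$. We call $(D_f,B_f)$ the *pairwise layer* and $H$ the *higher-order layer*. The *pairwise system* is (3.1) with $H=0$.

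**Assumption 1.** All $\delta_a$ are positive, $B_f\ge0$, and the matrix
$$K=D^{-1}(B+B_wD_w^{-1}C_w)$$
is irreducible with $\rho(K)>1$.

**Remark 1.** The hypotheses of [6], that $B_f$ is irreducible and $R_0=\rho(D_f^{-1}B_f)>1$, imply Assumption 1. Irreducibility passes to $K$ because no edge joins two resources. If $(a,b)$ is the Perron vector of $D_f^{-1}B_f$, then $Ka=D^{-1}(Ba+R_0B_wb)\ge R_0a$. Assumption 1 also admits resources with no pairwise links. Adding one leaves $K$ unchanged.

### 3.2. Degree of a higher-order layer

Fix a real number $d>1$.

**Assumption 2 (Degree $d$).** The function $H$ is measurable in $t\in\mathbb R$ and $C^1$ in $z$. Both $H$ and $\partial H/\partial z$ are nonnegative, and are bounded uniformly in $t$ on bounded sets of states. There are numbers $d_a$, with $d_a=1$ for $a\le n$ and $1\le d_a\le d$ for $a>n$, such that

$$\sum_b d_bz_b\frac{\partial h_a}{\partial z_b}\le\begin{cases}d\,h_a,&a\le n,\\ d_ah_a,&a>n.\end{cases}\tag{3.2}$$

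**Remark 2.** In the three-body model of [6], populations receive terms $x_jx_k$ and $w_jx_k$, and resources receive terms $x_jx_k$. With arbitrary bounded measurable nonnegative coefficients, this layer has degree 3: take $d_a=2$ for the resources. The simplicial model of [4] has degree 2. Without resources, hyperedges with at most $d$ heads give degree $d$. Non-polynomial terms are allowed too; for example, $x_j\log(1+x_k)$ has degree 2.

Put $\hat H(z)=\sup_tH(t,z)$, $w_{\max}=D_w^{-1}(C_w\mathbf 1+\hat H_w(\mathbf 1))$ and $z_{\max}=(\mathbf 1,w_{\max})$. The system domain $\Omega=[0,z_{\max}]$ is positively invariant, and (P1) applies on it. For $r>0$ let
$$\Omega_r=\Big\{z\in\Omega:\ \sum_ix_i\ge r\Big\}.$$
An *endemic solution* is a solution defined on all of $\mathbb R$ that stays in some $\Omega_r$.

## 4. Analytical Results

Assumption 1 is in force from now on. Define $g(x)=x/(\mathbf 1-x)-Kx$ on $[0,1)^n$.

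**Lemma 4.1.** *Let $x\gg0$ and $g(x)\ge0$. Suppose that, for each $i$, either $\tilde x_i\le x_i$ or $g_i(\tilde x)\le g_i(x)$. Then $\tilde x\le x$.*

*Proof.* Suppose that $r=\max_i\tilde x_i/x_i>1$, attained at $i$. Then $\tilde x_i>x_i$ and
$$g_i(\tilde x)\ge \frac{rx_i}{1-rx_i}-r(Kx)_i>rg_i(x)\ge g_i(x),$$
a contradiction. ∎

**Lemma 4.2 (General properties).** *Let Assumptions 1–2 hold.*

*i) The pairwise system has exactly one equilibrium $\bar z=(\bar x,\bar w)$ with $\bar x\neq0$. It satisfies $0\ll\bar x\ll\mathbf 1$ and $g(\bar x)=0$, and it attracts every pairwise solution with $x(0)\ne0$. The box $[\bar z,z_{\max}]$ is positively invariant for (3.1).*

*ii) The system (3.1) with $\hat H$ in place of $H$ has a largest equilibrium $z^+\in\Omega$. It satisfies $z^+\ge\bar z$ and $x^+\ll\mathbf 1$.*

*iii) For all $r,\varepsilon>0$ there is $T$ such that $z(t_0)\in\Omega_r$ implies $(1-\varepsilon)\bar z\le z(t)\le z^++\varepsilon\mathbf 1$ for $t\ge t_0+T$.*

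*Proof.* i) A pairwise equilibrium has $w=D_w^{-1}C_wx$, $x\ll\mathbf 1$ and $g(x)=0$. If $x\neq0$, irreducibility gives $x\gg0$, so Lemma 4.1 gives uniqueness.

Let $a\gg0$ be the Perron vector of $K$, and put $z_\varepsilon=\varepsilon(a,D_w^{-1}C_wa)$. At $z_\varepsilon$ the pairwise field has zero resource components, and population components $\varepsilon\delta_ia_i((1-\varepsilon a_i)\rho(K)-1)$. These are positive for small $\varepsilon$. So the solution from $z_\varepsilon$ increases to an equilibrium $\bar z$, and the solution from $z_{\max}$ decreases to it.

Positivity of a coordinate persists, and passes immediately along every pairwise link. Hence a solution with $x(0)\ne0$ lies in some $[z_\varepsilon,z_{\max}]$ at time 1, and converges to $\bar z$. Since $H\ge0$, the point $\bar z$ is a subsolution of (3.1), which gives the invariance.

ii) The solution of the $\hat H$-system from $z_{\max}$ decreases to an equilibrium $z^+\ge\bar z$, which dominates all others. No equilibrium has $x_i=1$.

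iii) The solution in ii) gives the upper bound. For the lower bound, $z(t_0)\ge(r/n)\mathbf e_i$ for some $i\le n$. Compare with the $n$ pairwise solutions that start at these points. ∎

**Theorem 4.3 (Global stability).** *Let Assumptions 1–2 hold. Suppose that, for every $i\le n$,*

$$d\,(1-s)\log\frac{1-\bar x_i}{1-s}\le s\qquad\text{for all }s\in[\bar x_i,x_i^+].\tag{4.1}$$

*Then there are $\gamma>0$ and, for each $r>0$, a constant $C_r$ such that any two solutions starting in $\Omega_r$ at a time $t_0$ satisfy*

$$|z(t)-\tilde z(t)|\le C_re^{-\gamma(t-t_0)}|z(t_0)-\tilde z(t_0)|,\qquad t\ge t_0.\tag{4.2}$$

*There is exactly one endemic solution, and it attracts exponentially every solution with $x(t_0)\neq0$. It is periodic if $H$ is periodic, and is an equilibrium if $H$ does not depend on time.*

*Proof.* We construct a positive strict supersolution of the variational equation.

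*Step 1: concave coordinates.* Put $y_i=-\log(1-x_i)$ for $i\le n$ and $y_a=z_a$ for $a>n$. Let $\bar y$ and $y^+$ correspond to $\bar z$ and $z^+$. Then $\dot y=G(y)+H(t,z)$, where

$$G_i=-\delta_i(e^{y_i}-1)+(B_fz)_i\quad(i\le n),\qquad G_a=-\delta_ay_a+(B_fz)_a\quad(a>n).$$

With $S=\operatorname{diag}(dz_b/dy_b)$, the Jacobian is the Metzler matrix $J=G'(y)+(\partial H/\partial z)S$. Its resource block is $-D_w$.

Every $G_a$ is concave on $y\ge0$, and so is $G_i+\delta_iy_i^2/2$ for $i\le n$. Also $G(0)=G(\bar y)=0$. Hence, for $0<\theta<1$, we have $G(\theta\bar y)\ge0$ and $c:=\min_{i\le n}G_i(\theta\bar y)>0$. With $u=y-\theta\bar y$, the tangent inequality at $y$ gives

$$G_i(y)-(G'(y)u)_i\ge c+\tfrac12\delta_iu_i^2\quad(i\le n),\qquad G_a(y)-(G'(y)u)_a\ge0\quad(a>n).\tag{4.3}$$

*Step 2: the weights.* Let $Y_0$ be the box given by $0\le y_i\le y_i^++1$ for $i\le n$ and $0\le w\le w_{\max}$. Let $L$ bound $y_i$, $\delta_ie^{y_i}$ and $|G_i+h_i|$ on $Y_0$, for all $t$ and all $i\le n$. Choose $\mu>0$ with
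$$\mu L^2\le\tfrac12,\qquad \mu(3L+L^2)\le\tfrac12\min_{i\le n}\delta_i.$$

Condition (4.1) says that $d(y_i-\bar y_i)\le e^{y_i}-1$ on $[\bar y_i,y_i^+]$. Since $\bar y_i>0$, this inequality becomes strict on the whole interval when $d\mu(y_i-\bar y_i)^3$ is subtracted from its left side. By compactness, we can fix $\theta\in(0,1)$ and $\varepsilon\in(0,1)$ such that

$$d(u_i-\mu u_i^3)\le e^{y_i}-1\qquad\text{for }\theta\bar y_i\le y_i\le y_i^++\varepsilon,\ i\le n.\tag{4.4}$$

Let $Y$ be the part of $Y_0$ where $y\ge\frac{1+\theta}2\bar y$ and $y_i\le y_i^++\varepsilon$ for $i\le n$. By Lemma 4.2 iii), a solution starting in $\Omega_r$ stays in $Y$ after a time $T_r$. On $Y$ define

$$\omega_i=u_i-\mu u_i^3\quad(i\le n),\qquad \omega_a=\min\{u_a,\ d_az_a/d\}\quad(a>n).$$

Then $0\le\omega\le u$, and $\omega_i\ge(1-\theta)\bar y_i/4$ for $i\le n$. By (4.4) and the definition of $\omega_a$, we have $(S\omega)_b\le d_bz_b/d$ for every $b$. So (3.2) yields

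$$\Big(\frac{\partial H}{\partial z}S\omega\Big)_a\le\begin{cases}h_a,&a\le n,\\ (d_a/d)\,h_a,&a>n.\end{cases}\tag{4.5}$$

*Step 3: the differential inequality.* Consider a solution in $Y$. For $i\le n$,
$$\dot\omega_i\ge G_i+h_i-3\mu Lu_i^2,\qquad (G'\omega)_i\le(G'u)_i+\delta_ie^{y_i}\mu u_i^3\le(G'u)_i+\mu L^2u_i^2.$$
In $\dot\omega_i-(J\omega)_i$, the term $h_i$ cancels the higher-order part of $J\omega$ by (4.5), whatever its size. By (4.3) and the choice of $\mu$,
$$\dot\omega_i-(J\omega)_i\ge c.$$

For $a>n$, at almost every time $\dot\omega_a$ is the derivative of a branch that attains the minimum.

- If this branch is $u_a$, then $\dot\omega_a=G_a+h_a$, while $(G'\omega)_a\le(G'u)_a\le G_a$.
- If it is $d_az_a/d$, then $\dot\omega_a=(d_a/d)(G_a+h_a)$, while $(G'\omega)_a\le-\delta_ad_az_a/d+(B_fz)_a/d\le(d_a/d)G_a$.

In both cases (4.5) gives $\dot\omega_a-(J\omega)_a\ge0$.

Now add a constant $\eta>0$ to each resource weight, and call the result $\tilde\omega$. Each resource inequality gains $\delta_a\eta$. Each population inequality loses $O(\eta)$, because $J$ is bounded on $Y$. For small $\eta$, the difference $\dot{\tilde\omega}-J\tilde\omega$ is therefore bounded below by a positive constant. The entries of $\tilde\omega$ lie between two positive constants. Thus $\dot{\tilde\omega}\ge J\tilde\omega+\gamma\tilde\omega$ for some $\gamma>0$, with all constants independent of the solution.

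*Step 4: conclusion.* The function $e^{-\gamma t}\tilde\omega$ is a supersolution of $\dot v=Jv$. By (P1), every solution of this linear equation satisfies $|v(t)|\le Ce^{-\gamma(t-t_1)}|v(t_1)|$ for $t\ge t_1=t_0+T_r$. The matrices $S$ and $S^{-1}$ are bounded on $Y$. On $[t_0,t_1]$, Gronwall's inequality bounds the variational equation in the original coordinates. Since $\Omega_r$ is convex, integration along the segment from $z(t_0)$ to $\tilde z(t_0)$ gives (4.2).

The solutions that start at $\bar z$ at times $-k$ stay in $[\bar z,z_{\max}]$. By (4.2), they converge as $k\to\infty$ to an endemic solution. Letting $t_0\to-\infty$ in (4.2) proves uniqueness. Any time shift that preserves $H$ then preserves the endemic solution. ∎

Define

$$R_d^*=d\,e^{1/d-1},\qquad \xi_d=1-1/R_d^*.$$

Thus $R_2^*=2e^{-1/2}\approx1.213$ and $R_3^*=3e^{-2/3}\approx1.540$.

**Corollary 4.4 (Explicit conditions).** *Under Assumptions 1–2, each of the following implies (4.1).*

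*i) For every $i$, either $\bar x_i\ge\xi_d$ or $x_i^+\le\frac d{d-1}\bar x_i$.*

*ii) $K\mathbf 1\ge R_d^*\mathbf 1$.*

*iii) $D^{-1}\big(\hat H_x(z_{\max})+B_wD_w^{-1}\hat H_w(\mathbf 1)\big)\le\frac{d}{(d-1)^2}\,\bar x^2$.*

*Proof.* i) The function $e^y-1-d(y-\bar y_i)$ has its minimum at $y=\log d$. The minimum is nonnegative exactly when $\bar y_i\ge\log d-1+1/d$, that is, when $\bar x_i\ge\xi_d$. For the second alternative, $\log v\le v-1$ bounds the left side of (4.1) by $d(s-\bar x_i)$, which is at most $s$.

ii) If $\bar x_i$ is the smallest component, then $\bar x_i/(1-\bar x_i)=(K\bar x)_i\ge R_d^*\bar x_i$. Hence $\bar x_i\ge\xi_d$.

iii) The equilibrium equations show that $g(x^+)$ is at most the left side of iii). Let $r=\max_ix_i^+/\bar x_i\ge1$ be attained at $i$. Then
$$g_i(x^+)\ge\frac{r\bar x_i}{1-r\bar x_i}-\frac{r\bar x_i}{1-\bar x_i}\ge r(r-1)\bar x_i^2.$$
So $r(r-1)\le d/(d-1)^2$, which gives $r\le d/(d-1)$. Now apply i). ∎

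**Remark 3.** For a fixed pairwise layer, iii) holds when the higher-order rates are small. It therefore contains the global stability theorem of [6], without any smallness of $B_w$. Condition ii) places no restriction on the strength of the higher-order rates.

The next theorem is the main result. In it, a higher-order layer may bring additional resources that have no pairwise links.

**Theorem 4.5 (Sharp threshold).** *Fix $d>1$ and a pairwise layer satisfying Assumption 1. The conclusions of Theorem 4.3 hold for every higher-order layer of degree $d$ if and only if*
$$\min_i\bar x_i\ge\xi_d.$$
*If $\bar x_j<\xi_d$ for some $j$, then one additional resource $w_0$ and two periodic terms,*
$$h_j=\alpha_1(t)w_0,\qquad \dot w_0=-w_0+\alpha_2(t)x_j^d,$$
*produce two distinct endemic periodic solutions.*

*Proof.* Sufficiency is Corollary 4.4 i). Suppose that $\bar x_j<\xi_d$. The displayed layer has degree $d$, with the number $d$ assigned to $w_0$ in (3.2).

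Put $s_*=1-1/d$ and $\Delta=\log(d(1-\bar x_j))$. The hypothesis says that $\Delta>s_*$. Let $b=\Delta/s_*^d$ and
$$\psi(q)=\big(1-(1-\bar x_j)e^{-bq}\big)^d.$$
This increasing function is less than 1, fixes $q_*=s_*^d$, and has $\psi'(q_*)=\Delta/s_*>1$. Choose $0<q_-<q_*<q_+<1$ with $\psi(q_-)<q_-$ and $\psi(q_+)>q_+$.

Take the period $T+2\tau$. Within a period, let $\alpha_1=be^T/\tau$ on $[T,T+\tau)$ and $\alpha_2=1/\tau$ on $[T+\tau,T+2\tau)$, and let both vanish elsewhere. The box $Q=[\bar z,z_{\max}]$ of the original coordinates is positively invariant.

By (P3), as $\tau\to0$ the value of $w_0$ after one period converges, uniformly on $Q\times[0,2]$, to
$$e^{-T}w_0+\big(1-(1-x_j(T))e^{-bw_0}\big)^d.$$
Here $x_j(T)$ is given by the pairwise flow. As $T\to\infty$, it tends to $\bar x_j$ uniformly on $Q$. The displayed expression therefore tends uniformly to $\psi(w_0)$.

Choose $T$ large and then $\tau$ small. The period map then sends each of the disjoint boxes $Q\times[0,q_-]$ and $Q\times[q_+,2]$ into itself. Brouwer's theorem gives a periodic solution through each box, and both satisfy $x\ge\bar x$. ∎

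This construction uses a term with one head and a term with repeated heads. We now show that the constant stays optimal when every time-varying hyperedge has several distinct heads.

**Theorem 4.6 (Optimality within the standard models).** *Let $d\ge2$ be an integer and let $1<R<R_d^*$. There is $n_0=n_0(d,R)$ with the following property. Let $n\ge n_0$ and $D=I$, and let $B\ge0$ be irreducible with $\rho(B)>1$ and $B\mathbf 1\le R\mathbf 1$. Read population indices modulo $n$.*

*i) Without resources, there are bounded periodic rates $\beta_k\ge0$ for which the layer $h_k=\beta_k(t)x_{k-1}\cdots x_{k-d}$ has two distinct endemic periodic solutions.*

*ii) For $d=3$, the same holds for a three-body layer with $n$ resources,*
$$h_k=\beta_k(t)w_kx_{k-3},\qquad h_{n+k}=c_k(t)x_{k-1}x_{k-2},$$
*with $D_w=I$ and $B_w=C_w=\varepsilon_0I$ for any sufficiently small $\varepsilon_0>0$. In particular, $B_f$ is irreducible.*

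*Proof.* Fix $\xi\in(1-1/R,\xi_d)$, and put $s_*=1-1/d>\xi$ and $\kappa=\log(d(1-\xi))/(d-1)$. Then $d\kappa>1$. Choose $T$ so large that $\lambda:=(1-e^{-T})d\kappa>1$ and the solution of $\dot s=-s+R(1-s)s$ with $s(0)=s_*$ has $s(T)\le\xi$. Put $c=e^{-(1+R)T}$, and choose $n_0>d$ with $c\lambda^{\lfloor n_0/d\rfloor}>1$.

i) Let $P$ be the time-$T$ pairwise flow, followed in the order $k=1,\dots,n$ by the jumps
$$y_k\mapsto y_k+b_kx_{k-1}\cdots x_{k-d},\qquad y_k=-\log(1-x_k).$$
Start from $z_*=s_*\mathbf 1$. By comparison, $0<x_k\le\xi$ after the flow. Choose the $b_k>0$ successively so that jump $k$ returns $x_k$ to $s_*$. Then $P(z_*)=z_*$, and jump $k$ has size $\Delta_k\ge(d-1)\kappa$ in the coordinate $y_k$.

Follow a nonnegative tangent vector $v$ along this orbit, and let $\nu_k=v_k/x_k$ denote its current relative components. Jump $k$ adds $\Delta_k\sum_{l=1}^d\nu_{k-l}$ to the variation of $y_k$. At $x_k=s_*$, that variation equals $(d-1)\nu_k$. So, after the jump,

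$$\nu_k\ge\kappa\sum_{l=1}^d\nu_{k-l}\ge\lambda\min_{1\le l\le d}\nu_{k-l}.\tag{4.6}$$

Take the initial vector $v^0$ equal to $s_*$ on the last $d$ nodes and zero elsewhere. The pairwise Jacobian is Metzler, with diagonal entries at least $-1-R$. After the flow, the last $d$ nodes therefore have $\nu_k\ge c$. Induction in (4.6) gives $\nu_k\ge c\lambda^{\lceil k/d\rceil}$ after jump $k$. Hence
$$P'(z_*)v^0\ge c\lambda^{\lfloor n/d\rfloor}v^0,\qquad\text{and so}\qquad\rho(P'(z_*))>1.$$

The matrix $P'(z_*)$ is positive by (P2). Let $\zeta\gg0$ be its Perron vector. For small $\varepsilon>0$, the points $z_\pm=z_*\pm\varepsilon\zeta$ satisfy

$$P(z_-)\ll z_-\ll z_+\ll P(z_+).\tag{4.7}$$

Replace the jumps by consecutive pulses of length $\tau$ and heights $b_k/\tau$. By (P3), the period map still satisfies (4.7) for small $\tau$, and by (P1) it preserves order. Its iterates from $z_+$ increase to a fixed point. Its iterates from $z_-$ decrease to a different fixed point, which is at least $\bar z$ by Lemma 4.2 iii). These give the two periodic solutions.

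ii) First let $\varepsilon_0=0$ and $z_*=(s_*\mathbf 1,\mathbf 1)$. The flow reduces each $w_k$ to $e^{-T}$. Replace jump $k$ by two jumps. The first adds a multiple of $x_{k-1}x_{k-2}$ to $w_k$ and returns it to 1. The second adds a multiple of $w_kx_{k-3}$ to $y_k$ and returns $x_k$ to $s_*$.

After the first jump, the relative variation of $w_k$ is at least $(1-e^{-T})(\nu_{k-1}+\nu_{k-2})$. After the second, we therefore have
$$\nu_k\ge(1-e^{-T})\kappa\sum_{l=1}^3\nu_{k-l}\ge\lambda\min_{1\le l\le3}\nu_{k-l}.$$
As before, $\rho(P'(z_*))>1$. Every output of $P$ has a positive derivative in every population input, and the output $x_k$ has a positive derivative in the input $w_k$. So $P'(z_*)$ is nonnegative and irreducible, and (4.7) follows. These strict inequalities survive the passage to short pulses, and then to small $\varepsilon_0>0$. The proof ends as in i). ∎

**Remark 4.** Taking $B\mathbf 1=R\mathbf 1$ gives $K\mathbf 1\ge R\mathbf 1$ and $\bar x\ge(1-1/R)\mathbf 1$ in both parts. So neither $R_d^*$ nor $\xi_d$ can be lowered, even in the periodic versions of the simplicial model ($d=2$) and the three-body SIWS model ($d=3$).

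## 5. An exact criterion for static hypergraphs

We now let $H$ be independent of time. The exact condition is then weaker, and depends on more than $\bar x$.

For $p\ge0$, the map $x\mapsto(Kx+p)/(\mathbf 1+Kx+p)$ sends $[\bar x,\mathbf 1]$ into itself. So $g(x)=p$ has a solution $X(p)\ge\bar x$. By Lemma 4.1, it is the only solution in $(0,1)^n$ and is nondecreasing in $p$. We have

$$g'(x)=\operatorname{diag}\big((\mathbf 1-x)^{-2}\big)-K,\qquad g'(x)x=g(x)+\frac{x^2}{(\mathbf 1-x)^2}.\tag{5.1}$$

Thus $g'(X(p))^{-1}\gg0$ by (P2), and $X$ is real analytic. The function
$$\sigma_j(q)=X_j(q\mathbf e_j),\qquad q\ge0,$$
is the response of node $j$ to an external force of infection applied at $j$ alone. It increases strictly from $\bar x_j$ to 1, and depends only on $K$.

**Lemma 5.1 (A concentrated force is the worst case).** *The Newton map $N(x)=x-g'(x)^{-1}g(x)$ is nondecreasing on $\{x\gg0:g(x)\ge0\}$. Consequently, if $p\ge0$ and $\sigma_j(q)=X_j(p)$, then*
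$$(X'(p)p)_j\le q\,\sigma_j'(q).$$

*Proof.* By (5.1), $g'(x)N(x)=x^2/(\mathbf 1-x)^2$, that is,

$$N_i(x)=x_i^2+(1-x_i)^2(KN(x))_i.\tag{5.2}$$

Let $\hat x\le x$ lie in the stated set, and put $k_i=(KN(\hat x))_i$. Since $N(\hat x)\le\hat x$, we have $k_i\le(K\hat x)_i\le\hat x_i/(1-\hat x_i)$. So $s\mapsto s^2+(1-s)^2k_i$ is nondecreasing on $[\hat x_i,1)$, and (5.2) gives $N_i(\hat x)\le x_i^2+(1-x_i)^2k_i$. This says that $g'(x)N(\hat x)\le g'(x)N(x)$. Hence $N(\hat x)\le N(x)$.

Now take $x=X(p)$ and $\hat x=X(q\mathbf e_j)$. Then $\hat x_j=x_j$, and $g_i(\hat x)=0\le g_i(x)$ for $i\ne j$. Lemma 4.1 gives $\hat x\le x$. Therefore
$$(X'(p)p)_j=x_j-N_j(x)\le\hat x_j-N_j(\hat x)=q\sigma_j'(q).\qquad∎$$

**Theorem 5.2 (Single-hyperedge test).** *Fix $d>1$ and a pairwise layer satisfying Assumption 1. The following are equivalent.*

*a) $d\,q\,\sigma_j'(q)\le\sigma_j(q)$ for all $q\ge0$ and all $j\le n$.*

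*b) For every static layer of degree $d$, there is exactly one endemic equilibrium. It is asymptotically stable and attracts every solution with $x(0)\ne0$.*

*If a) fails at $j$, a single term $h_j=\delta_jb\,x_j^d$ with a suitable $b>0$ produces at least three endemic equilibria. If all inequalities in a) are strict, the equilibrium in b) is also locally exponentially stable.*

*Proof.* Assume a). By Lemma 5.1, $d\,X'(p)p\le X(p)$ for all $p\ge0$. So $\lambda\mapsto\lambda^{-1/d}X_j(\lambda p)$ is nonincreasing on $(0,\infty)$. It is analytic and positive, and tends to zero at infinity, so it is strictly decreasing. Thus

$$X(r^dp)\ll rX(p)\qquad(r>1,\ p\ge0).\tag{5.3}$$

At an equilibrium, $w=W(x):=D_w^{-1}(C_wx+H_w(x))$ and $g(x)=p(x)$, where
$$p(x)=D^{-1}\big(B_wD_w^{-1}H_w(x)+H_x(x,W(x))\big).$$
The map $p$ is nonnegative and nondecreasing. By (3.2), $(W'(x)x)_j\le d_{n+j}W_j(x)$, and then $p'(x)x\le d\,p(x)$. Integration along rays gives $p(x)\le r^dp(x/r)$ for $r\ge1$.

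Every endemic equilibrium $z$ satisfies $\bar z\le z\le z^+$ by Lemma 4.2, and $z^+$ is one of them. Suppose that $r=\max_ix_i^+/x_i>1$. Then $p(x^+)\le r^dp(x^+/r)\le r^dp(x)$, and (5.3) gives
$$x^+=X(p(x^+))\le X(r^dp(x))\ll rX(p(x))=rx.$$
This contradicts the definition of $r$. So $z^+$ is the only endemic equilibrium.

The solutions from $z_{\max}$ and from the points $z_\varepsilon$ in the proof of Lemma 4.2 converge monotonically to $z^+$. Each $[z_\varepsilon,z_{\max}]$, for small $\varepsilon$, is thus a uniformly attracted neighborhood of $z^+$ in $\Omega$. Every solution with $x(0)\neq0$ enters one of these boxes. This proves b).

Suppose that a) is strict, and evaluate $p$, $p'$, $g'$ and $W'$ at $x^+$. For small $\varepsilon>0$, the vector $v=(g')^{-1}(d\,p+\varepsilon\mathbf 1)$ satisfies $0\ll v\le x^+$. Hence $(g'-p')v\ge\varepsilon\mathbf 1$. The Jacobian of (3.1) at $z^+$ maps $(v,W'v)$ to a vector with negative population components and zero resource components. For small $\eta>0$, it maps $(v,W'v+\eta\mathbf 1)\gg0$ to a negative vector. It is therefore Hurwitz by (P2).

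Finally, suppose that a) fails at $j$. The function $q/\sigma_j(q)^d$ runs from 0 to $\infty$ and decreases strictly on some interval. So it takes some value $b>0$ at three points $q$. Each corresponding $X(q\mathbf e_j)$ solves $g(x)=b\,x_j^d\mathbf e_j$, and so gives an endemic equilibrium. ∎

**Remark 5.** For $d=2$, the test term is a three-body hyperedge with repeated indices, as allowed in [4, 6]. For $d=3$, the same equilibria arise from three-body terms and one additional resource: take $\dot w_0=-w_0+x_j^2$ and $h_j=\delta_jb\,w_0x_j$.

## 6. Examples

### 6.1. Stable snapshots and an unstable temporal hypergraph

We first bound the test in Theorem 5.2. Let $x=X(q\mathbf e_j)$. By Lemma 5.1, $N(x)\ge N(\bar x)=\bar x$. So (5.2) and the arithmetic–geometric mean inequality give
$$N_j(x)\ge x_j^2+(1-x_j)^2\frac{\bar x_j}{1-\bar x_j}\ge\frac{2\sqrt{\bar x_j}}{1+\sqrt{\bar x_j}}\,x_j.$$
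Since $q\sigma_j'(q)=x_j-N_j(x)$, condition a) holds at $j$ whenever $\bar x_j\ge\big(\frac{d-1}{d+1}\big)^2$.

Now take $d=3$, $D=I$ and an irreducible $B$ with all row sums $3/2$. Note that $3/2<R_3^*$. For large $n$, Theorem 4.6 ii) gives a periodic three-body SIWS model with two endemic periodic solutions. Its pairwise layer has $\bar x_j\ge1/3>1/4$, so it passes the static test. Every snapshot of this model, and also its time average, has a globally asymptotically stable endemic equilibrium. The same happens in the simplicial model with row sums $6/5$.

### 6.2. The static criterion depends on the network

Let $d=3$. For one population with $K=5/4$, condition a) says that $(x/(1-x)-Kx)/x^3$ is nondecreasing on $(\bar x,1)$. With $s=1/(1-x)$, this reads $s^2-3s+5/2\ge0$, which always holds.

Next take $K=\frac5{4n}\mathbf 1\mathbf 1^\top$, which has the same pairwise prevalence $1/5$. As $n\to\infty$, the components of $X(q\mathbf e_j)$ other than $j$ tend to $1/5$. Hence $\sigma_j(q)\to(1+4q)/(5+4q)$. The limit of $q/\sigma_j(q)^3$ is $27/4$ at $q=1/4$ and $6$ at $q=3/4$, so a) fails for large $n$.

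Thus the static criterion distinguishes networks with the same prevalence, whereas the temporal criterion depends only on $\min_i\bar x_i$.

## 7. Conclusion and future works

For a constant, irreducible, supercritical pairwise layer, we have characterized when global stability survives every higher-order layer of degree $d$. For temporal layers, which may include additional resources, the condition is $\min_i\bar x_i\ge1-e^{1-1/d}/d$. For static layers, it is the single-hyperedge test.

Both characterizations concern a whole class of higher-order layers. For one given layer, Theorem 4.3 is only a sufficient condition. The periodic counterexamples use directed hyperedges, so the optimal constant for undirected temporal hypergraphs remains open. Time-varying recovery rates and competing viruses are further natural directions.
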